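# Two-sided High-Probability Generalization Bounds via Binary Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary Jensen-Shannon divergence between the expected empirical and population risks equals a mutual information of binarized losses. Dong et al. (2025), who proved this identity, left its high-probability counterpart open. This paper provides one for every learning algorithm and every bounded loss. We replace the sample-wise mutual information by the information density of a block of binarized losses. Averaged over the test data and divided by $n$, this density never exceeds the divergence between the *realized* risks by more than $\frac1{2n}$. With probability $1-\delta$, it falls short by at most $\frac1n\big(\log\frac1\delta+(\frac12+o(1))\log n\big)$, and both coefficients are optimal. Through a new Lipschitz inequality for the square root of mutual information, we also obtain a two-sided bound without any averaging, again with optimal leading constants. Neither bound requires permutation invariance or an ordering of the two risks. The earlier identity is recovered from blocks of length one.

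## 1. Introduction

A generalization bound is most informative when it is close to the error that it bounds. Following (Xu & Raginsky, 2017; Russo & Zou, 2019), information-theoretic analyses have pursued this goal by measuring less and less of what an algorithm retains about its data. They have passed to individual samples (Bu et al., 2020), supersamples (Steinke & Zakynthinou, 2020), predictions (Harutyunyan et al., 2021), and losses (Hellström & Durisi, 2022; Wang & Mao, 2023).

For expected risks, this progression ends in an equality. Dong et al. (2025) show that the mutual information between one binarized loss and its selection variable (bl-MI) equals the binary Jensen-Shannon (JS) divergence between the expected empirical and population risks. Lu et al. (2026) extend the equality to leave-$m$-out supersamples.

The situation for a single trained model is less satisfactory. The bl-MI can vanish while every run has a large generalization error, so it cannot control tails (Harutyunyan et al., 2022). The high-probability bounds of (Hellström & Durisi, 2020; 2022) use larger information measures and are one-sided. These measures can be maximal when the generalization error is only $\frac1n$. Section 5 of (Dong et al., 2025) accordingly poses the problem of finding exactly tight bounds that hold with high probability.

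In this paper, we solve this problem up to explicit remainders, and we prove that their leading terms are necessary. Our contributions are the following:

- We show that the square root of the information about a fair bit is $1$-Lipschitz with respect to the square root of KL divergence (Lemma 3.1).
- We introduce a block information measure that matches the binary JS divergence between the realized risks from both sides, with an additive remainder $O(\frac1n\log\frac n\delta)$ (Theorem 3.2). This yields a population risk bound with guaranteed accuracy (Corollary 3.3), as well as PAC-Bayesian and average versions (Corollary 3.4).
- We establish a two-sided bound for a single draw of the supersample, whose remainder contains no $\log n$ term (Theorem 3.5).
- We prove that the leading constants of both remainders are optimal (Theorems 4.1 and 4.2). No statistic of the supersample and its losses can improve the leading term of the single-draw accuracy by more than a factor of $4$ (Theorem 4.3).

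## 2. Preliminaries

We write $D_{\mathrm{KL}}$ for KL divergence, $H$ for Shannon entropy and $I$ for mutual information. Logarithms are natural, and $x_+=\max\{x,0\}$.

### 2.1. Generalization Error

A learning algorithm $P_{W|\mathbf Z}$ maps a training set $\mathbf Z=(Z_i)_{i=1}^n\sim\mu^{\otimes n}$ to a hypothesis $W$. **Throughout the paper, the loss satisfies $\ell(\cdot,\cdot)\in[0,1]$**, while the algorithm and $\mu$ are arbitrary. The empirical and population risks are
$$L_{\mathbf Z}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)].$$
We put $L_n=\mathbb E[L_{\mathbf Z}(W)]$, $L_\mu=\mathbb E[L_\mu(W)]$ and $\mathrm{gen}=L_\mu(W)-L_{\mathbf Z}(W)$. The pair $T=(W,\mathbf Z)$ is called a *run*.

### 2.2. Supersample Setting

Following (Steinke & Zakynthinou, 2020), let $\widetilde{\mathbf Z}=(\widetilde Z_i^0,\widetilde Z_i^1)_{i=1}^n$ consist of $2n$ independent samples from $\mu$. An independent vector $U\sim\mathrm{Unif}(\{0,1\}^n)$ selects the training samples $Z_i=\widetilde Z_i^{U_i}$, and the others are test samples. The evaluated losses are $L_i^u=\ell(W,\widetilde Z_i^u)$, and $\mathbf L$ is the table of all $2n$ of them. As in (Dong et al., 2025), the binarized losses are $\bar L_i^u=\lfloor L_i^u+D_i^u\rfloor$, with independent $D_i^u\sim\mathrm{Unif}[0,1)$.

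### 2.3. Binary JS Divergence

Let $d_{\mathrm{KL}}(p\|q)$ be the KL divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$, and define
$$d_{\mathrm{JS}}(p\|q)=\tfrac12d_{\mathrm{KL}}\big(p\big\|\tfrac{p+q}2\big)+\tfrac12d_{\mathrm{KL}}\big(q\big\|\tfrac{p+q}2\big),\qquad d_{\mathrm{JS}}^{-1}(p,c)=\sup\{q\in[0,1]:d_{\mathrm{JS}}(p\|q)\le c\}.$$
By Pinsker's inequality and (Lin, 1991),
$$\tfrac12(p-q)^2\le d_{\mathrm{JS}}(p\|q)\le|p-q|\log2.\tag{1}$$
Our starting point is the following result.

**Theorem 2.1** (Corollary 3.10, Dong et al. (2025)). *If $L_n\le L_\mu$ and the algorithm is invariant to sample permutations, then*
$$L_\mu=d_{\mathrm{JS}}^{-1}\Big(L_n,\frac1n\sum_{i=1}^nI(\bar L_i^0;U_i)\Big).$$

Theorem 2.1 determines the number $d_{\mathrm{JS}}(L_n\|L_\mu)$. We study the random variable
$$G\triangleq d_{\mathrm{JS}}\big(L_{\mathbf Z}(W)\,\|\,L_\mu(W)\big).$$

## 3. High-Probability Bounds via Block Information Density

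We start with an inequality that is independent of learning. For a distribution $P$ of a pair $(X,Y)$ with $Y\in\{0,1\}$, let
$$J(P)\triangleq\log2-H_P(Y|X).$$
This is $I(X;Y)$ when $Y$ is a fair bit.

**Lemma 3.1.** *For any finite set $\mathcal X$ and any distributions $P,Q$ on $\mathcal X\times\{0,1\}$,*
$$\big|\sqrt{J(Q)}-\sqrt{J(P)}\big|\le\sqrt{D_{\mathrm{KL}}(Q\|P)}.$$

Equality holds when $P=Q_X\otimes\mathrm{Bern}(\frac12)$. The lemma will transfer concentration in KL divergence to information measures with no loss in the constant. All proofs are given in Appendix B.

We now define our information measure. Fix $1\le m\le n$, draw an independent uniform permutation $\pi$ of $\{1,\dots,n\}$, and form the block
$$B=(\bar L^0_{\pi(i)})_{i=1}^m,\qquad V=(U_{\pi(i)})_{i=1}^m.$$
The **block information density** and its average over a given run are
$$\imath_m\triangleq\log\frac{P_{V|B}(V|B)}{2^{-m}},\qquad K_m\triangleq\mathbb E[\imath_m\mid W,\mathbf Z].$$
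Both have mean $I(B;V)$. The kernel $P_{V|B}$ is the same for all runs, so it has no access to $W$ or to the realized risks.

### 3.1. A Two-sided Generalization Bound

Let $\rho(t)\triangleq\frac12\log(t+4)+3\log\log(t+4)$. Our main result is as follows.

**Theorem 3.2.** *For any $1\le m\le n$,*
$$K_m\le mG+\tfrac12\ \text{ almost surely},\qquad \mathbb E\big[e^{\,mG-\rho(mG)-K_m}\big]\le165.\tag{2}$$
*Consequently, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $(W,\mathbf Z)$,*
$$\frac{K_m-\frac12}{m}\ \le\ d_{\mathrm{JS}}\big(L_{\mathbf Z}(W)\,\|\,L_\mu(W)\big)\ \le\ \frac{K_m+\rho(mG)+\log\frac{165}\delta}{m}.\tag{3}$$

One may replace $\rho(mG)$ by $\rho(m)$. Alternatively, since $\rho'\le\frac23$, solving for $G$ gives $G=O\big(((K_m)_++\log\frac2\delta)/m\big)$, with no $\log m$ term.

The left inequality in (3) is what makes the bound tight. Wherever any other upper bound on $G$ is valid, $K_n/n$ exceeds that bound by at most $\frac1{2n}$. Moreover, (1) gives $K_n/n\le|\mathrm{gen}|\log2+\frac1{2n}$. Hence, at fixed confidence, our bound vanishes whenever the generalization error does, and it admits no bounded-loss counterexample of the kind in (Haghifam et al., 2023).

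Inverting the divergence gives the high-probability form of Theorem 2.1.

**Corollary 3.3.** *Let $\varepsilon=\frac1n\big(\rho(n)+\log\frac{165}\delta\big)$. With probability at least $1-\delta$,*
$$L_\mu(W)\le\widehat L\triangleq d_{\mathrm{JS}}^{-1}\Big(L_{\mathbf Z}(W),\frac{K_n}n+\varepsilon\Big).$$
*On the same event, whenever $\mathrm{gen}\ge0$,*
$$\widehat L-L_\mu(W)\le3\min\Big\{\sqrt\varepsilon,\ \frac{\varepsilon}{\mathrm{gen}}\Big\}.$$

Thus a positive generalization error is recovered within a factor $1+3\varepsilon/\mathrm{gen}^2$. Theorem 3.2 also survives averaging over the algorithm's randomness or over the whole run.

**Corollary 3.4.** *Eq. (3) holds with probability at least $1-\delta$ over $\mathbf Z$ when $G$ and $K_m$ are replaced by $\mathbb E[G|\mathbf Z]$ and $\mathbb E[K_m|\mathbf Z]$. Furthermore,*
$$-\tfrac12\le m\,\mathbb E[G]-I(B;V)\le\rho(m\,\mathbb E[G])+\log165.$$
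*For $m=1$, we have $I(B;V)=d_{\mathrm{JS}}(L_n\|L_\mu)$.*

For a permutation-invariant algorithm, $(B_1,V_1)$ is distributed as each $(\bar L_i^0,U_i)$, so the last statement recovers Theorem 2.1. Blocks of length one measure the divergence of the expected risks, whereas long blocks measure the divergence of the realized risks.

### 3.2. A Single-Draw Generalization Bound

The measure $K_m$ averages over the test samples, the selection variables, the permutation and the rounding. We next remove all of this averaging.

**Theorem 3.5.** *Let $1\le m\le n$, $\delta\in(0,1)$ and $\lambda=\log\frac2\delta$. With probability at least $1-\delta$ over all random variables,*
$$\sqrt{(\imath_m)_+}-\sqrt\lambda-4\ \le\ \sqrt{mG}\ \le\ \sqrt{(\imath_m+\lambda)_+}+\sqrt\lambda+6.\tag{4}$$

In particular, one realization of $\sqrt{(\imath_n)_+}$ determines $\sqrt{nG}$ within $2\sqrt\lambda+6$, uniformly over sample sizes, distributions and algorithms.

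### 3.3. Comparison with Existing Measures

Let $F$ be any function of $(W,\widetilde{\mathbf Z})$ that determines $(L_i^0)_{i=1}^n$, and let $\imath_F=\log(2^nP_{U|F}(U|F))$. The choices $F=(W,\widetilde{\mathbf Z})$ and $F=(\mathbf L,\widetilde{\mathbf Z})$ give the densities of conditional mutual information (CMI) and evaluated CMI (e-CMI).

**Proposition 3.6.** *We have $\mathbb E[e^{\imath_m-\imath_F}]\le1$. Hence $I(B;V)\le I(F;U)$, and $\imath_m\le\imath_F+\log\frac1\delta$ with probability at least $1-\delta$.*

The next example separates our measure from both kinds of earlier measures in Table 1.

**Example 3.7.** Let $\mu=\mathrm{Unif}[0,1]$ and $W=(\mathbf Z,\theta)$, where $\theta\in[-1,1]$ is independent of the data. Set $\ell(W,z)=\frac{1-\theta}2$ if $z$ occurs in $\mathbf Z$, and $\ell(W,z)=\frac{1+\theta}2$ otherwise. Then $\mathrm{gen}=\theta$.

1. If $\theta=\pm1$ with equal probability, the bl-MI is zero although $|\mathrm{gen}|=1$ in every run. Here $G=\log2$ and $\imath_n=K_n=(n-1)\log2$.
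2. If $\theta=\frac1n$, the losses reveal $U$, so every $\imath_F$ above takes its largest possible value $n\log2$. Here $K_n=nG\le\log2$.

Table 1: Information measures and the guarantees attached to them.

| Measure | Reference | High probability | Matching lower bound |
|---|---|---|---|
| CMI density | (Hellström & Durisi, 2020) | Yes | No |
| e-CMI density | (Hellström & Durisi, 2022) | Yes | No |
| bl-MI and its leave-$m$-out form | (Dong et al., 2025; Lu et al., 2026) | No | For expected risks |
| $K_n$ and $\imath_n$ | Ours | Yes | For realized risks, up to the stated remainders |

## 4. Optimality of the Remainder Terms

Unlike Theorem 2.1, our bounds contain remainders. This section shows that they are needed.

### 4.1. Sharpness of the Constants

**Theorem 4.1.** *Let $\delta\in(0,1]$ and $\sqrt m\,e^{-m/128}\le\delta$. In Example 3.7, draw $\theta$ from $\mathrm{Unif}[\frac14,\frac12]$ with probability $\delta$, and set $\theta=0$ otherwise. Then, with probability at least $\delta$,*
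$$mG\ge K_m+\tfrac12\log m+\log\tfrac1\delta-4.$$

Since $mG\le m$, the upper remainder in (3) is optimal apart from its $\log\log$ term and its additive constant. The lower remainder is optimal within $\frac12$, because $K_m=mG$ when $\theta$ is deterministic.

Let $\bar\Phi$ be the standard Gaussian upper tail. Below, a sequence of problems contains one learning problem for each large $n$.

**Theorem 4.2.** *Fix $t>0$.*

*(a) For any $\gamma>t$, there is a sequence of problems with deterministic $\sqrt{nG}\to\gamma$ and*
$$\liminf_n\Pr\Big(\sqrt{nG}>\sqrt{(\imath_n+t^2)_+}+t\Big)\ge\bar\Phi(\sqrt2\,t).$$

*(b) There is a sequence of problems with*
$$\liminf_n\Pr\Big(\sqrt{nG}<\sqrt{(\imath_n)_+}-t\Big)\ge\tfrac12\bar\Phi\big(\sqrt2(t+1)\big).$$

Both right-hand sides are $e^{-(1+o(1))t^2}$ as $t\to\infty$. Take $t^2=(1-\epsilon)\lambda$ and $\gamma=2\sqrt\lambda$, with $\epsilon$ small and $\lambda$ large. It follows that none of the three occurrences of $\lambda$ in (4) can be replaced by $c\lambda$ with $c<1$, whatever the additive constants.

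### 4.2. A Lower Bound for All Loss-based Statistics

One might hope that another function of the observed losses is tight with no remainder. This is impossible, even if the function is tailored to the algorithm and to $\mu$.

**Theorem 4.3.** *For any $t>0$, there is a sequence of problems such that all possibly randomized statistics $\hat g_n$ of $(\widetilde{\mathbf Z},U,\mathbf L)$ satisfy*
$$\liminf_n\Pr\Big(\big|\hat g_n-\sqrt{nG}\big|>\tfrac t2\Big)\ge\bar\Phi\big(\sqrt2(t+1)\big).$$

As $\delta\to0$, the worst-case error of any such statistic is therefore at least $(\frac12-o(1))\sqrt\lambda$. Theorem 3.5 attains $2\sqrt\lambda+6$.

## 5. Related Works and Limitations

The binary JS comparator and the binarization are taken from (Dong et al., 2025). Using a single column of losses, and viewing it as a channel output, is due to (Wang & Mao, 2023). Later developments of this approach include the expectation bounds of (Lu et al., 2026; Momeni Hamaneh et al., 2026). Subsets and blocks of samples appear in (Harutyunyan et al., 2021; Frey et al., 2026), and averaging the joint law over the index appears in (Aminian et al., 2022).

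Our upper bounds on $G$ use the change-of-measure argument for information densities of (Hellström & Durisi, 2020); see (Liu et al., 2026) for sharper inequalities of this kind. Averaging the information term over the test samples follows (Grünwald et al., 2021). Bégin et al. (2014) prove a one-sided transductive PAC-Bayes bound with a JS-type comparator, and our sum over types adapts the counting method used there and in (Maurer, 2004). What we add is a measure that also bounds $G$ from below for every algorithm, together with sharp remainders on both sides.

The guiding intuition comes from mixed channels, whose normalized information density converges to the mutual information of the realized component (Han, 2003). The cost $\frac12\log m$ of an unknown parameter is classical (Clarke & Barron, 1990). Our setting requires finite-sample statements that are uniform over all mixtures, with components that are not memoryless. The technical tools borrowed for this purpose are credited where they are used.

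Several limitations remain. Like the bl-MI, our measures depend on $\mu$, so they characterize generalization but cannot be computed from one training set. Since $G$ is unsigned, the accuracy guarantee in Corollary 3.3 covers only runs with $\mathrm{gen}\ge0$. We do not determine the optimal $\log\log$ term in $\rho$, and we do not treat unbounded losses.

## 6. Conclusion

We have extended the correspondence between binarized-loss information and binary JS divergence from expected risks to individual runs. For any algorithm with a bounded loss, the block information density controls the realized divergence from both sides with high probability, and the leading constants of the remainders are optimal.

## A. Prerequisite Definitions and Lemmas

**Definition A.1.** Let $P_{p,q}$ be the law of $(X,Y)$ where $Y$ is a fair bit, $X|Y=0\sim\mathrm{Bern}(p)$ and $X|Y=1\sim\mathrm{Bern}(q)$. For $b,v\in\{0,1\}^m$, let $\hat P_{b,v}$ be the empirical distribution of the pairs $(b_i,v_i)$, and let $N(v)$ be the number of zeros of $v$. We abbreviate $\hat P=\hat P_{B,V}$.

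By definition, $J(P_{p,q})=d_{\mathrm{JS}}(p\|q)$. The functional $J$ is convex, because conditional entropy is concave. By nonnegativity of KL divergence, every kernel $R$ satisfies
$$\mathbb E_Q[\log(2R(Y|X))]\le J(Q).\tag{5}$$
If the two level sets of $b$ have sizes $k,l$ and contain $x,y$ zeros of $v$, then
$$mJ(\hat P_{b,v})=k\,d_{\mathrm{KL}}\big(\tfrac xk\big\|\tfrac12\big)+l\,d_{\mathrm{KL}}\big(\tfrac yl\big\|\tfrac12\big),\tag{6}$$
where an empty level set contributes zero.

**Lemma A.2** (Chapter 10, Lemma 7, MacWilliams & Sloane (1977)). *Let $\beta(k,x)=\binom kx(\frac xk)^x(1-\frac xk)^{k-x}$, with $\beta(k,0)=\beta(k,k)=1$. For $0<x<k$,*
$$\sqrt{\frac k{8x(k-x)}}\le\beta(k,x)\le\sqrt{\frac k{2\pi x(k-x)}}.$$

**Lemma A.3** (special case of Theorem 5, Hoeffding (1956)). *If $M$ is a sum of $n$ independent Bernoulli variables and $\mathbb E[M]=j$ is an integer, then $\Pr(M=j)\ge\beta(n,j)$.*

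**Lemma A.4** (Theorem I.3, Agrawal (2020)). *Let $\hat Q$ be the empirical distribution of $m$ independent samples from a distribution $P$ on $k$ points. For $0\le s<1$, we have $\mathbb E[e^{smD_{\mathrm{KL}}(\hat Q\|P)}]\le(1-s)^{-(k-1)}$.*

**Lemma A.5.** *Suppose $X\ge0$ and $\mathbb E[e^{sX}]\le(1-s)^{-3}$ for $0\le s<1$. Then, for $r\ge0$,*
$$\Pr(\sqrt X\ge r+3)\le0.07\,e^{-r^2-4r},\qquad\mathbb E\big[e^{(\sqrt X-3)_+^2}\big]\le1.01.$$

*Proof.* The Chernoff bound with $s=1-3/(r+3)^2$ gives $27e^{-6}(1+\frac r3)^6e^{-r^2-6r}$. Now use $27e^{-6}<0.07$ and $(1+\frac r3)^6\le e^{2r}$. Integrating the tail bounds the expectation by $1+0.07\int_0^\infty2re^{-4r}\,dr<1.01$. □

**Lemma A.6.** *For $k\ge0$ and $0<r<1$, every atom of $\mathrm{Bin}(k,r)$ has mass at most $((k+1)r(1-r))^{-1/2}$.*

*Proof.* This is trivial for $k=0$. For $|t|\le\pi$, we have $|1-r+re^{it}|\le e^{-2r(1-r)t^2/\pi^2}$. Fourier inversion then bounds each atom by $\sqrt{\pi/(8kr(1-r))}$, and $\frac\pi{8k}\le\frac1{k+1}$ for $k\ge1$. □

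## B. Omitted Proofs

### B.1. The Lipschitz Inequality

**Lemma 3.1 (Restate).** $\big|\sqrt{J(Q)}-\sqrt{J(P)}\big|\le\sqrt{D_{\mathrm{KL}}(Q\|P)}$.

*Proof.* For $\alpha>0$ and $a,b\ge0$, let $c_\alpha(a,b)=\big(\frac{a^\alpha+b^\alpha}2\big)^{1/\alpha}$. We first show that
$$2c_\alpha(a,b)\le a+b+(\alpha-1)\Big(a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Big).\tag{7}$$
For $\alpha\ge1$, this also follows from the concavity of the power mean in its order (Mildorf, 2006), but we need all $\alpha>0$.

By homogeneity and continuity, it suffices to take $a=1+z$ and $b=1-z$ with $|z|<1$. Write $c=c_\alpha(a,b)$ and
$$\phi(z)=1+\tfrac{\alpha-1}2(a\log a+b\log b)-c.$$
Then $\phi(0)=\phi'(0)=0$. Differentiating twice gives $c''=(\alpha-1)(ab)^{\alpha-2}c^{1-2\alpha}$, so
$$\phi''(z)=\frac{\alpha-1}{ab}(1-\zeta),\qquad\zeta=(ab)^{\alpha-1}c^{1-2\alpha}.$$
Note that $ab\le1$. There are three cases:

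- If $\alpha\ge1$, then $c\ge1$, so $\zeta\le1$.
- If $\frac12\le\alpha<1$, then $c\le1$, so $\zeta\ge1$.
- If $\alpha<\frac12$, then $c\ge\sqrt{ab}$, so $\zeta\ge(ab)^{-1/2}\ge1$.

In each case $\phi''\ge0$. Hence $\phi\ge0$, which is (7).

Next we use the tilting associated with the information radius of (Sibson, 1969). Assume $Q\ll P$, as otherwise there is nothing to prove, and discard all $x$ with $P_X(x)=0$. Put
$$c(x)=c_\alpha(P(x,0),P(x,1)),\quad S=\sum_x2c(x),\quad R_X(x)=\frac{2c(x)}S,\quad R(y|x)=\frac12\Big(\frac{P(x,y)}{c(x)}\Big)^\alpha.$$
Here $R_X$ is a distribution, $R(\cdot|\cdot)$ is a kernel, and $P(x,y)=\frac S2R_X(x)(2R(y|x))^{1/\alpha}$. Summing (7) over $x$ gives $\log S\le S-1\le(\alpha-1)J(P)$. Therefore, by (5),
$$\begin{aligned}D_{\mathrm{KL}}(Q\|P)&=D_{\mathrm{KL}}(Q_X\|R_X)-\log S+J(Q)-\tfrac1\alpha\mathbb E_Q[\log(2R(Y|X))]\\&\ge J(P)+J(Q)-\alpha J(P)-\tfrac1\alpha J(Q).\end{aligned}$$
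The supremum of the last expression over $\alpha>0$ is $(\sqrt{J(Q)}-\sqrt{J(P)})^2$. □

### B.2. The Law of the Block

Given a run $T$, write $a_i=\ell(W,Z_i)$, $p=\frac1n\sum_ia_i$ and $q=L_\mu(W)$, so that $G=J(P_{p,q})$. The vector $U$, the test samples and $T$ are mutually independent. Conditionally on $T$, the block is therefore generated from three independent vectors:

- $A\in\{0,1\}^n$, a uniformly random rearrangement of independent $\mathrm{Bern}(a_i)$ bits;
- $A'\sim\mathrm{Bern}(q)^{\otimes m}$;
- $V\sim\mathrm{Unif}(\{0,1\}^m)$.

We have $B_i=A_i$ if $V_i=0$, and $B_i=A_i'$ otherwise. We call this the *$(a,q)$-model*. Each pair $(B_i,V_i)$ has law $P_{p,q}$, so $\mathbb E[\hat P|T]=P_{p,q}$. If all $a_i$ are equal, the pairs are independent. In general they are dependent, which we handle by the smoothing method of (Hoeffding, 1956).

**Lemma B.1.** *Let $\varphi$ be a finite convex function on the distributions supported within the support of $P_{p,q}$. Then $\mathbb E[\varphi(\hat P)]$ in the $(a,q)$-model is at most its value under $P_{p,q}^{\otimes m}$.*

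*Proof.* If $p\in\{0,1\}$, the two laws coincide. Otherwise, fix $\varphi$ and $q$, and regard $\mathbb E[\varphi(\hat P)]$ as a function of $a\in[0,1]^n$. It is symmetric and affine in each coordinate. In any two coordinates it thus has the form $c_0+c_1(a_i+a_j)+c_2a_ia_j$.

With all other randomness fixed, changing a training bit from $0$ to $1$ either leaves $\hat P$ unchanged or moves mass $\frac1m$ from $(0,0)$ to $(1,0)$. Hence $c_2$ is an average of zeros and of second differences of $\varphi$ along a line, so $c_2\ge0$.

If $a_i<p<a_j$, replacing $(a_i,a_j)$ by $(p,a_i+a_j-p)$ preserves the sum and increases the product. At most $n$ such steps make all coordinates equal to $p$, and none of them decreases the expectation. □

We will also use the following change of measure, valid for any $f\ge0$:
$$\mathbb E[f(B,V)e^{-\imath_m}]=\sum_{P_{B,V}(b,v)>0}P_B(b)\,2^{-m}f(b,v)\le\max_b\,2^{-m}\sum_vf(b,v).\tag{8}$$

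### B.3. The Two-sided Bound

**Theorem 3.2 (Restate).** *Almost surely $K_m\le mG+\frac12$, and $\mathbb E[e^{mG-\rho(mG)-K_m}]\le165$. Hence (3) holds with probability at least $1-\delta$.*

*Proof.* **The almost sure bound.** Let $P_T$ be the law of $(B,V)$ given $T$, and let $P^*=P_{p,q}^{\otimes m}$. The divergence of $P_T$ from the distribution $P^*(b)P_{V|B}(v|b)$ is nonnegative. Consequently,
$$K_m\le\mathbb E_{P_T}\Big[\log\frac{2^mP_T(B,V)}{P^*(B)}\Big]=D_{\mathrm{KL}}(P_T\|P^*)+\mathbb E_{P_T}[\log(2^mP^*(V|B))].$$
The last expectation equals $mG$, because each pair has law $P_{p,q}$.

We bound the divergence by the argument of (Stam, 1978). It vanishes if $n=1$ or $p\in\{0,1\}$, so we exclude these cases. Condition on $V=v$ and put $N=N(v)$. Only the $N$ training positions contribute, and their Bernoulli parameters are drawn without replacement from $a_1,\dots,a_n$.

Let $\bar a_j$ be the average of the parameters remaining after $j$ draws. Since $\frac1n\sum_i(a_i-p)^2\le p(1-p)$, the variance formula for sampling without replacement gives
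$$\mathbb E[(\bar a_j-p)^2]\le\frac{p(1-p)\,j}{(n-1)(n-j)}.$$
We apply the chain rule, then convexity of KL divergence (to condition on the indices already drawn), and then $d_{\mathrm{KL}}(u\|p)\le\frac{(u-p)^2}{p(1-p)}$. The conditional divergence is at most
$$\sum_{j=0}^{N-1}\mathbb E[d_{\mathrm{KL}}(\bar a_j\|p)]\le\sum_{j=0}^{N-1}\frac j{(n-1)(n-j)}\le\frac N{2(n-N+1)}.$$
The right side increases with $N$, and $N(V)$ is stochastically dominated by $\mathrm{Bin}(n,\frac12)$. Its expectation is thus at most $2^{-n-1}\sum_{N=1}^n\binom n{N-1}<\frac12$.

**The exponential bound.** Let $\Psi(t)=t-\rho(t)$. This function is convex and increasing on $[0,\infty)$, since $\rho$ is concave and $\rho'(0)<1$. Define
$$\omega(N)=e^{-(2N-m)^2/m},\qquad f(b,v)=\omega(N(v))\exp\big(\Psi(mJ(\hat P_{b,v}))\big).$$
We claim that
$$2^{-m}\sum_vf(b,v)\le60\quad\text{for every }b.\tag{9}$$

Use the notation of (6) with $k\le l$, and denote its right side by $\Lambda(x,y)$. Then
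$$2^{-m}\sum_vf(b,v)=\sum_{x,y}\beta(k,x)\beta(l,y)\,\omega(x+y)\,e^{-\rho(\Lambda(x,y))}.$$
Lemma A.2 implies $\beta(k,x)\le(1+2\min\{x,k-x\})^{-1/2}$. Comparing sums with integrals, we obtain
$$\sum_x\beta(k,x)\le2\sqrt{1+k},\qquad\sum_x\beta(k,x)^2\le2+\log(1+k),\qquad\sum_N\omega(N)\le2\sqrt m.\tag{10}$$

Fix $t\ge1$, and call $x$ admissible if $k\,d_{\mathrm{KL}}(\frac xk\|\frac12)\le t$. If $k\ge8t$, Pinsker's inequality gives $|x-\frac k2|\le\sqrt{kt/2}\le\frac k4$ for admissible $x$. There are then at most $1+\sqrt{2kt}$ admissible values, each with $\beta(k,x)\le\sqrt{2/k}$. If $k<8t$, we use (10) instead. In either case, the sum of $\beta(k,x)$ over admissible $x$ is at most $6\sqrt t$.

Now consider $\Sigma(t)=\sum_{\Lambda(x,y)\le t}\beta(k,x)\beta(l,y)\omega(x+y)$.

- If $m\ge16t$, then $l\ge\frac m2\ge8t$, so every term has $\beta(l,y)\le2/\sqrt m$. Summing over $y$ and then over $x$ gives $\Sigma(t)\le24\sqrt t$.
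- If $m<16t$, apply Cauchy-Schwarz for each fixed value of $x+y$. By (10), $\Sigma(t)\le2\sqrt m\,(2+\log(1+m))\le8\sqrt t\,(5+\log t)$.

Thus $\Sigma(t)\le8\sqrt t\,(5+\log t)$ in both cases. On the shell $4^j\le\Lambda+4<4^{j+1}$, where $j\ge1$, we have $e^{-\rho(\Lambda)}\le2^{-j}(j\log4)^{-3}$. Therefore
$$2^{-m}\sum_vf(b,v)\le\sum_{j\ge1}\frac{\Sigma(4^{j+1})}{2^j(j\log4)^3}\le16\sum_{j\ge1}\frac{5+(j+1)\log4}{(j\log4)^3}<60,$$
which proves (9).

Since $V$ is uniform given $T$, we have $\mathbb E[\log\omega(N(V))|T]=-1$. Convexity of $\Psi(mJ(\cdot))$ and $\mathbb E[\hat P|T]=P_{p,q}$ then give $\mathbb E[\log f(B,V)|T]\ge\Psi(mG)-1$. By conditional Jensen's inequality, (8) and (9),
$$\mathbb E\big[e^{\Psi(mG)-1-K_m}\big]\le\mathbb E[f(B,V)e^{-\imath_m}]\le60.$$
As $60e<165$, this proves (2). Markov's inequality yields (3). □

**Corollary 3.3 (Restate).** *On the event (3) with $m=n$, we have $L_\mu(W)\le\widehat L$. If also $\mathrm{gen}\ge0$, then $\widehat L-L_\mu(W)\le3\min\{\sqrt\varepsilon,\varepsilon/\mathrm{gen}\}$.*

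*Proof.* Since $G\le1$ and $n\varepsilon\ge4$, on this event $G\le\frac{K_n}n+\varepsilon\le G+\frac98\varepsilon$. The first inequality gives $q\le\widehat L$.

Suppose $p\le q<1$, the case $q=1$ being trivial. The function $d(u)=d_{\mathrm{JS}}(p\|u)$ satisfies
$$d''(u)=\frac p{2u(p+u)}+\frac{1-p}{2(1-u)(2-p-u)}\ge\frac14.$$
By convexity, $d(p)=0$ and (1), its right derivative at $q$ is at least $\frac12\mathrm{gen}$. With $\Delta=\widehat L-q$, it follows that
$$\tfrac12\,\mathrm{gen}\cdot\Delta+\tfrac18\Delta^2\le d(\widehat L)-d(q)\le\tfrac98\varepsilon.$$
This implies both bounds on $\Delta$. □

**Corollary 3.4 (Restate).** *Theorem 3.2 has the stated conditional and average forms, and $I(B;V)=d_{\mathrm{JS}}(L_n\|L_\mu)$ for $m=1$.*

*Proof.* The map $(g,k)\mapsto e^{\Psi(mg)-k}$ is convex. Both statements in (2) are therefore preserved when $G$ and $K_m$ are replaced by conditional or unconditional expectations. Markov's inequality gives the first claim, and taking logarithms gives the second. Finally, $P_{p,q}$ is affine in $(p,q)$, so $(B_1,V_1)\sim P_{L_n,L_\mu}$. □

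### B.4. The Single-Draw Bound

For i.i.d. pairs, (5) would give $\imath_m\le mJ(\hat P)$. The following lemma shows that the dependence within the block costs little, uniformly in $n$.

**Lemma B.2.** *For any $\lambda\ge0$, we have $\Pr\big(\imath_m>mJ(\hat P)+\sqrt\lambda+6\big)\le\frac14e^{-\lambda}$.*

*Proof.* Let $M=\sum_{i=1}^nA_i$. Given $T$ and $M=j$, the vector $A$ is uniform among vectors with $j$ ones. The resulting law $\Pi_{j,q}$ of $(B,V)$ depends only on $(j,q)$. It is the $(a,q)$-model for a binary vector $a$ with $j$ ones. For $\Pi_{j,q}(b)>0$, define
$$\eta(v)=\sqrt{\frac{n-N(v)+1}n},\qquad R_{j,q}(b)=\max_v\ \eta(v)\,2^m\,\Pi_{j,q}(v|b)\,e^{-mJ(\hat P_{b,v})}.$$
We claim that
$$\mathbb E_{\Pi_{j,q}}\big[\exp(R_{j,q}(B)^2/432)\big]\le4.\tag{11}$$

If $j\in\{0,n\}$, the pairs are i.i.d., and (5) gives $R_{j,q}\le\sqrt2$. Complementing all losses exchanges $(j,q)$ with $(n-j,1-q)$, so we may assume $1\le j\le\frac n2$. We may also assume $0<q<1$. Indeed, each term of (11) is continuous in $q$ wherever $\Pi_{j,q}(b)>0$, so the endpoint cases follow by taking limits.

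*Step 1: comparison with an i.i.d. model.* Let $Q_r$ be the model in which the $A_i$ are i.i.d. $\mathrm{Bern}(r)$. For $0<r<1$, we have $\Pi_{j,q}=Q_r(\cdot\,|M=j)$, and hence
$$\Pi_{j,q}(v|b)=Q_r(v|b)\,\frac{Q_r(M=j\,|\,b,v)}{Q_r(M=j\,|\,b)}.\tag{12}$$
Under $Q_r(\cdot\,|b)$, the $A_i$ are independent. Their means are $r$ for $i>m$ and $\tau_r(b_i)$ for $i\le m$, where
$$\tau_r(0)=\frac{r(1-q)}{2-r-q}\le r\le\tau_r(1)=\frac{r(1+q)}{r+q}.$$
The conditional mean $S_r(b)=\sum_{i\le m}\tau_r(b_i)+(n-m)r$ of $M$ increases continuously and strictly from $0$ to $n$ as $r$ runs over $[0,1]$. Choose $r=r(b)\in(0,1)$ with $S_r(b)=j$. We bound the three factors in (12):

- By (5), $2^mQ_r(v|b)\le e^{mJ(\hat P_{b,v})}$.
- By Lemmas A.3 and A.2, $Q_r(M=j|b)\ge\beta(n,j)\ge(8j)^{-1/2}$.
- Given $(b,v)$, the variable $M$ is a constant plus a $\mathrm{Bin}(n-N(v),r)$ variable. By Lemma A.6, $\eta(v)Q_r(M=j|b,v)\le\min\{\sqrt2,(nr(1-r))^{-1/2}\}$.

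It follows that $R_{j,q}(b)^2\le16j$ always, and that $R_{j,q}(b)^2\le64$ when $r(b)\in[r_0,r_1]$, where $r_0=\frac j{2n}$ and $r_1=\frac34$.

*Step 2: $r(B)$ rarely leaves $[r_0,r_1]$.* Leaving this interval requires $S_{r_0}(B)>j$ or $S_{r_1}(B)<j$. For fixed $r$, the variable $S_r(B)$ is affine in $\hat P$. By Lemma B.1, its exponential moments are at most those under $P_{j/n,q}^{\otimes m}$.

Under that product law, $S_r(B)$ is a sum of $n$ independent variables in $[0,1]$, with mean
$$nr+\frac m2\Big(\frac jn-r\Big)\big(\tau_r(1)-\tau_r(0)\big).$$
This mean lies between $nr$ and $\frac{nr+j}2$. It is therefore at most $\frac34j$ for $r=r_0$, and at least $j+\frac n8$ for $r=r_1$. The Chernoff and Hoeffding bounds use only exponential moments, so
$$\Pi_{j,q}\big(r(B)\notin[r_0,r_1]\big)\le e^{-j(\log\frac43-\frac14)}+e^{-n/32}\le2e^{-j/27}.$$
The left side of (11) is thus at most $e^{64/432}+2e^{-j/27}e^{16j/432}<4$.

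*Step 3: mixing over runs.* Let $\bar R(b)=\mathbb E[R_{M,q}(b)\,|\,B=b]$, where $q=L_\mu(W)$ is now random. Since $P_{V|B}(v|b)=\mathbb E[\Pi_{M,q}(v|b)\,|\,B=b]$, we have
$$\imath_m\le mJ(\hat P)+\log\frac{\bar R(B)}{\eta(V)}.$$
By (11) and the inequalities of Jensen and Markov, $\Pr(\bar R(B)^2>432(\lambda+3))\le4e^{-\lambda-3}$.

Also, $\Pr(\eta(V)^{-2}>8(\lambda+3))\le e^{-\lambda-3}$. Indeed, this event is empty if $n\le8(\lambda+3)$. Otherwise it forces $N(V)>\frac34n$, which has probability at most $e^{-n/8}$.

The two events have total probability at most $5e^{-\lambda-3}<\frac14e^{-\lambda}$. Outside them,
$$\imath_m-mJ(\hat P)\le\tfrac12\log3456+\log(\lambda+3)\le6+\sqrt\lambda,$$
where we used $\log(1+x)\le\sqrt x$. □

**Theorem 3.5 (Restate).** *With $\lambda=\log\frac2\delta$, Eq. (4) holds with probability at least $1-\delta$.*

*Proof.* The map $Q\mapsto e^{smD_{\mathrm{KL}}(Q\|P_{p,q})}$ is convex for $s\ge0$. By Lemmas B.1 and A.4, the variable $mD_{\mathrm{KL}}(\hat P\|P_{p,q})$ satisfies the hypothesis of Lemma A.5 conditionally on $T$. Together with Lemma 3.1, this shows that, except with probability $0.07e^{-\lambda}$,
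$$\Big|\sqrt{mJ(\hat P)}-\sqrt{mG}\Big|\le\sqrt\lambda+3.\tag{13}$$

For fixed $b$ and uniform $v$, the two terms in (6) are independent. By Lemma A.4, the moment generating function of their sum is at most $(1-s)^{-2}\le(1-s)^{-3}$. Lemma A.5 and (8) now give
$$\mathbb E\Big[\exp\Big(\big(\sqrt{mJ(\hat P)}-3\big)_+^2-\imath_m\Big)\Big]\le1.01.$$
Hence, except with probability $1.01e^{-\lambda}$,
$$\sqrt{mJ(\hat P)}\le\sqrt{(\imath_m+\lambda)_+}+3.\tag{14}$$

Eqs. (13) and (14) give the right inequality in (4). Eq. (13) and Lemma B.2 give
$$\imath_m\le\big(\sqrt{mG}+\sqrt\lambda+3\big)^2+\sqrt\lambda+6\le\big(\sqrt{mG}+\sqrt\lambda+4\big)^2,$$
which is the left inequality. The total failure probability is at most $1.33e^{-\lambda}<\delta$. □

**Proposition 3.6 (Restate).** $\mathbb E[e^{\imath_m-\imath_F}]\le1$.

*Proof.* Condition on $F$, the rounding variables and $\pi$. This fixes $B$, while $U$ has law $P_{U|F}$. The conditional expectation is at most
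$$\sum_{u\in\{0,1\}^n}2^{m-n}P_{V|B}\big((u_{\pi(i)})_{i\le m}\,\big|\,B\big)=1.$$
The two consequences follow from the inequalities of Jensen and Markov. □

### B.5. The Lower Bounds

In Example 3.7, let $\sigma_i=1$ if $B_i=V_i$, and $\sigma_i=-1$ otherwise. Given $T$, the $\sigma_i$ are i.i.d. with mean $\theta$, and $B$ is uniform. With $\theta'$ an independent copy of $\theta$, we therefore have
$$G=h(\theta)\triangleq d_{\mathrm{KL}}\big(\tfrac{1+\theta}2\big\|\tfrac12\big),\qquad e^{\imath_m}=\mathbb E_{\theta'}\Big[\prod_{i=1}^m(1+\theta'\sigma_i)\Big].\tag{15}$$
Note that $h(\theta)\ge\theta^2/2$, and $h(\theta)=\theta^2/2+O(\theta^4)$.

**Theorem 4.1 (Restate).** *On the event $\theta\in[\frac14,\frac12]$, we have $K_m\le mG-\frac12\log m-\log\frac1\delta+4$.*

*Proof.* Let $\hat\theta=\frac1m\sum_i\sigma_i$. Then
$$\sum_i\log(1+\theta'\sigma_i)=mh(\hat\theta)-m\,d_{\mathrm{KL}}\big(\tfrac{1+\hat\theta}2\big\|\tfrac{1+\theta'}2\big)\le mh(\hat\theta)-\tfrac m2(\hat\theta-\theta')^2.\tag{16}$$
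The continuous part of the law of $\theta'$ has density $4\delta$. Integrating in (15) gives
$$\imath_m\le mh(\hat\theta)+\log\Big(e^{-mh(\hat\theta)}+4\delta\sqrt{2\pi/m}\Big).$$

Condition on a run with $\theta\in[\frac14,\frac12]$. Take expectations in the identity in (16) at $\theta'=\theta$, and bound KL divergence by $\chi^2$ divergence. This gives $\mathbb E[mh(\hat\theta)|T]\le mG+1$. By Hoeffding's inequality,
$$\mathbb E[e^{-mh(\hat\theta)}|T]\le\Pr(\hat\theta<\tfrac18\,|\,T)+e^{-m/128}\le2e^{-m/128}\le\frac{2\delta}{\sqrt m}.$$
Jensen's inequality now yields $K_m\le mG+1+\log\frac{(2+4\sqrt{2\pi})\delta}{\sqrt m}$. Finally, $1+\log(2+4\sqrt{2\pi})<4$. □

**Theorem 4.2 (Restate).** *The events in (a) and (b) have limiting probabilities at least $\bar\Phi(\sqrt2t)$ and $\frac12\bar\Phi(\sqrt2(t+1))$ for suitable problems.*

*Proof.* Use Example 3.7 with $m=n$, and put $X_n=n^{-1/2}\sum_i\sigma_i$. For fixed $\gamma$, Taylor's formula gives, uniformly in the signs,
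$$\sum_i\log\big(1+\gamma\sqrt{2/n}\,\sigma_i\big)=\sqrt2\gamma X_n-\gamma^2+O(n^{-1/2}).\tag{17}$$

(a) Take $\theta=\gamma\sqrt{2/n}$, so that $nG\to\gamma^2$. By (15), (17) and the central limit theorem, $\imath_n$ converges in distribution to $\gamma^2+\sqrt2\gamma\xi$, where $\xi\sim\mathcal N(0,1)$. If $\xi<-\sqrt2t$, this limit plus $t^2$ is less than $(\gamma-t)^2$, so the required inequality holds strictly in the limit. The portmanteau theorem proves the claim.

(b) Let $\gamma=t+1$, and let $\theta$ be uniform on $\{0,\gamma\sqrt{2/n}\}$. The event $\{\theta=0,\ X_n>\sqrt2\gamma\}$ has limiting probability $\frac12\bar\Phi(\sqrt2\gamma)$. On this event $G=0$. By (15) and (17), we also have $\imath_n\ge\gamma^2-\log2-o(1)>t^2$ for large $n$. □

**Theorem 4.3 (Restate).** *For suitable problems, every statistic of $(\widetilde{\mathbf Z},U,\mathbf L)$ misses $\sqrt{nG}$ by more than $\frac t2$ with limiting probability at least $\bar\Phi(\sqrt2(t+1))$.*

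*Proof.* Let $s=\sqrt2(t+1)$, $\mu=\mathrm{Unif}[0,1]$ and $W=(\mathbf Z,q,\nu)$. Independently of each other and of the data, $q$ is uniform on $\{\frac12,\frac12+\frac s{\sqrt n}\}$ and $\nu$ is uniform on $\{1,\dots,\nu_n\}$. Set $\ell(W,z)=\frac12$ if $z$ occurs in $\mathbf Z$. Otherwise, let $\ell(W,z)$ be the indicator that the fractional part of $\nu z$ is below $q$. Then $L_{\mathbf Z}(W)=\frac12$ and $L_\mu(W)=q$. One possible value of $\sqrt{nG}$ is $0$, and the other tends to $s/\sqrt2=t+1$.

Almost surely, the $n$ test samples and the number $1$ are rationally independent. By Weyl's equidistribution theorem, the law of the test losses given $(\widetilde{\mathbf Z},U,q)$ converges to $\mathrm{Bern}(q)^{\otimes n}$ as $\nu_n\to\infty$, for fixed $n$. By dominated convergence, we can choose $\nu_n$ so that the joint law of $(q,\widetilde{\mathbf Z},U,\mathbf L)$ is within total variation $\frac1n$ of this limiting model.

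In the limiting model, only the $n$ Bernoulli test losses carry information about $q$. Encode them as signs, with normalized sum $X_n$. By (17), the log-likelihood ratio is $2sX_n-2s^2+o(1)$. Under the two hypotheses, $X_n$ tends to $\mathcal N(0,1)$ and $\mathcal N(2s,1)$. The Bayes error for identifying $q$ therefore tends to $\bar\Phi(s)$.

For large $n$, any estimate within $\frac t2$ of $\sqrt{nG}$ identifies $q$ by rounding to the nearer of the two possible values. The failure probability of every estimate is thus at least $\bar\Phi(s)-o(1)$. □
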